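\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\KE}{\textsc{Kidney Exchange}\xspace}
\newcommand{\SSP}{\textsc{Small Set Packing}\xspace}
\newcommand{\val}{\operatorname{val}}
\newcommand{\home}{\operatorname{home}}
\newcommand{\node}{\operatorname{node}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Kidney Exchange with Short Cycles and Chains\\ in Subexponential Parameterized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

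\begin{document}
\maketitle

\begin{abstract}
The input to \KE is a directed graph on $n$ vertices. The goal is to serve at least $t$ recipients by disjoint cycles of length at most $\ell_c$ and altruist-initiated chains of length at most $\ell_p$. Dey and Maiti solved the problem in time $2^{O(t)}n^{O(1)}$, and later work lowered the base of the exponential. We show that the dependence on $t$ is subexponential when exchanges are short. With $\ell=\max\{\ell_p,\ell_c\}$ and $\Lambda=\max\{2,(\log t)/\ell\}$, our deterministic algorithm runs in time
\[2^{O\left(t\,(\log\Lambda)^{5/2}/\sqrt{\Lambda}\right)}\,n^{O(1)}.\]
This is $2^{o(t)}n^{O(1)}$ whenever $\ell=o(\log t)$. For arbitrary caps and every $\varepsilon>0$, we decide in time $(1+\varepsilon)^tn^{O(1)}$ whether some solution serves at most $\gamma t$ recipients by exchanges longer than $\gamma\log t$, where $\gamma=\gamma(\varepsilon)>0$. A subexponential algorithm for all instances would imply $\mathsf{FPT}=\mathsf{W}[1]$, and we do not improve the base for unrestricted instances. Our method also extends the known subexponential range of \textsc{Set Cover} on $N$ elements from sets of size $o(\sqrt{\log N})$ to sets of size $o(\log N)$, though without polynomial space.
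\end{abstract}

\section{Introduction}

A patient who needs a kidney often has a willing donor whose kidney is medically unsuitable. Exchange programs pool such pairs so that the donor of one pair can give to the recipient of another~\cite{Rap86,RSU04}. Transplants are arranged in cycles of pairs, or in chains started by an altruistic donor who has no recipient. The program has to select disjoint cycles and chains that serve as many recipients as possible.

The operations in a cycle are performed at the same time, and a long chain is likely to break. Programs therefore cap the length of cycles, and often that of chains. The caps are small, whereas the number $t$ of recipients served grows with the pool. Small caps do not make the problem easy: it is $\mathsf{NP}$-hard with cycles of length at most three and no chains~\cite{ABS07}.

The main theorem of Dey and Maiti~\cite{DM21} is a $2^{O(t)}n^{O(1)}$-time algorithm. We ask whether the exponent has to be linear in $t$. We show that it does not, as long as the caps are small compared with $\log t$.

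\subsection{Related Work}

Xiao and Wang~\cite{XW18} solved \KE in time $O^*(2^n)$, where $O^*$ hides polynomial factors. For the parameter $t$, H\'ebert-Johnson et al.~\cite{HLSS24} improved on~\cite{DM21} with a randomized $O^*(4^t)$ algorithm. Banik et al.~\cite{BBDS25} reported a deterministic $O^*(10.88^t)$ algorithm. Tian and Xiao~\cite{TX26} pointed out a gap in that analysis and obtained deterministic time $O^*(6.855^t)$. All these bounds are exponential in $t$.

Until recently, the Exponential Time Hypothesis stood in the way of anything better. Manuscripts of OpenAI~\cite{Ope26} and Anthropic~\cite{Ant26} have announced its refutation. Building on them, Koana, Kumabe, and Nederlof~\cite{KKN26} solved \textsc{Set Cover} on $N$ elements in time $2^{o(N)}$ and polynomial space when all sets have size $o(\sqrt{\log N})$. Theirs is the work closest to ours. They do not consider \KE, but combining their method with color coding~\cite{AYZ95} is a natural route to a subexponential algorithm for $\ell=o(\sqrt{\log t})$. That route ends at $\sqrt{\log t}$, because their set cover algorithm does.

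On the negative side, a $2^{o(k)}n^{O(1)}$ algorithm for \textsc{Directed $k$-Path} would imply $\mathsf{FPT}=\mathsf{W}[1]$~\cite{ELSX26,KK26}.

\subsection{Contribution}

We give a deterministic algorithm for \KE whose exponent is $O(t)$ on every instance and $o(t)$ whenever $\ell=o(\log t)$ [Theorem~\ref{thm:main}]. For fixed caps, the running time is
\[2^{O\left(t(\log\log t)^{5/2}/\sqrt{\log t}\right)}n^{O(1)}.\]
For arbitrary caps, we reach every base $1+\varepsilon$ for solutions in which long exchanges serve only a small fraction of the recipients [Theorem~\ref{thm:eps}]. Some restriction is needed for a subexponential bound unless $\mathsf{FPT}=\mathsf{W}[1]$ [Observation~\ref{obs:hard}]. We also obtain subexponential time for \textsc{Set Cover} with sets of size $o(\log N)$ [Corollary~\ref{cor:cover}]. The hidden constants are very large, so these results are of asymptotic interest only.

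The algorithm first hashes the vertices to colors and then sparsifies the family of color sets. An average color then lies in at most $D=2^{O_\varepsilon(\ell)}$ sets. The encoding in~\cite{KKN26} spends about $\log D$ bits per element, and solving the resulting constraint problem saves a factor $\sqrt{\log t}$ in the exponent. This is the source of the limit $\sqrt{\log t}$. Our new step [Lemma~\ref{lem:sparse}] keeps a single formal variable for each color. The density $D$ then affects only the rank of a correction term, and we can afford $D=t^{o(1)}$.

Several ingredients come from elsewhere. The hashing lemma is from~\cite{KK26}, and the sparsification is that of~\cite{KKN26}, adapted to packings with values. That such subexponential algorithms exist at all is the discovery of~\cite{Ope26,Ant26}. We know these two manuscripts only through later accounts, one of which~\cite{ALP26} reports that~\cite{Ope26} rests on a decomposition of the identity matrix. Our Lemma~\ref{lem:local} is in that spirit and may well overlap with their arguments, so we claim no priority for it. Its proof uses interpolation on the middle layers, as in the non-rigidity theorem of Alman and Williams~\cite{AW17}. No theorem of~\cite{Ope26,Ant26} is assumed.

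\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Logarithms are binary, and all constants hidden by $O(\cdot)$ are absolute. For an integer $N$ and a real $0<x\le N$ we use the estimate
\begin{equation}\label{eq:binom}
\sum_{j\le x}\binom Nj\le (eN/x)^x .
\end{equation}

A \emph{compatibility graph} is a loopless directed graph $\cG$ on $n$ vertices with a set $\cB$ of \emph{altruists}, which no edge enters. The other vertices are \emph{recipients}. The length of a path or cycle is its number of edges. Given caps $\ell_p$ and $\ell_c$, an \emph{exchange} is either a cycle of length at most $\ell_c$, or a path of length between $1$ and $\ell_p$ that starts in $\cB$. An exchange of length $j$ serves $j$ recipients and has at most $j+1\le 2j$ vertices.

\begin{definition}[\KE]
Given $(\cG,\cB,\ell_p,\ell_c,t)$, decide whether some collection of vertex-disjoint exchanges serves at least $t$ recipients. Such a collection is called a \emph{solution}.
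\end{definition}

We assume that $1\le t\le n$ and $\ell=\max\{\ell_p,\ell_c\}\ge1$, since the problem is trivial otherwise.

\subsection{Packing Terminology}

A \emph{packing} is a family of pairwise disjoint sets. Its \emph{size} is the number of elements that it covers. If the sets have values, the \emph{value} of the packing is their sum.

\begin{definition}[\SSP]
We are given integers $K,s,k$ and a family $\cF$ of nonempty subsets of $[K]$. Every $S\in\cF$ has at most $s$ elements and a value $\val(S)\in\{0,\dots,s\}$. Compute the largest value of a packing $\cP\subseteq\cF$ of size at most $k$.
\end{definition}

We refer to the elements of $[K]$ as \emph{colors}.

\subsection{Parameterized Complexity}

A problem is fixed-parameter tractable ($\mathsf{FPT}$) in a parameter $t$ if it can be solved in time $f(t)n^{O(1)}$ for a computable function $f$. We use the following form of color coding, in which extra colors make the hash family small.

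\begin{lemma}[{\cite[Lemma 2.1]{KK26}}]\label{lem:hash}
Let $V$ be a set of size $n$, and let $k,\kappa$ be integers with $2\le\kappa\le\log k$. In deterministic time $2^{O(k/\kappa)}n^{O(1)}$ one can compute a family of maps $V\to[2\kappa k]$ such that every subset of $V$ with at most $k$ elements is mapped injectively by one of them.
\end{lemma}

\section{Results}

\subsection{$\mathsf{FPT}$ Algorithms}

Our algorithms rest on the following lemma, which we prove in Section~\ref{sec:pack}.

\begin{lemma}\label{lem:pack}
Let $k,s,\kappa$ be positive integers with
\begin{equation}\label{eq:cond}
\kappa\ge6\qquad\text{and}\qquad \log k\ge 2^{12}\,s\,\kappa^2\log^3\kappa .
\end{equation}
Then \SSP with $K\le2\kappa k$ can be solved deterministically in time $2^{O(k\log\kappa/\kappa)}$.
\end{lemma}

We first transfer this bound to \KE, allowing a few recipients to be served by long exchanges.

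\begin{lemma}\label{lem:ke}
Suppose we are given an instance of \KE and integers $\kappa\ge6$, $s\ge1$, $h\ge0$ with $\log t\ge2^{13}s\kappa^2\log^3\kappa$ and $h\le t/\kappa$. In deterministic time $2^{O(t\log\kappa/\kappa)}n^{O(1)}$ we can decide whether there is a solution in which the exchanges of length more than $s$ serve at most $h$ recipients in total.
\end{lemma}

\begin{proof}
Call an exchange \emph{short} if its length is at most $s$, and \emph{long} otherwise. Call a solution \emph{admissible} if its long exchanges serve at most $h$ recipients. Put $k=4t$ and $K=2\kappa k$.

Consider an inclusion-minimal admissible solution. As $h<t$, it contains a short exchange. By minimality, it serves fewer than $t+s\le2t$ recipients. Hence it has at most $k$ vertices, and at most $2h\le k/\kappa$ of them lie in long exchanges.

We try every coloring $V(\cG)\to[K]$ supplied by Lemma~\ref{lem:hash}. A subgraph is \emph{colorful} if its vertices have distinct colors. Let $\cU$ consist of the subsets of $[K]$ with at most $k/\kappa$ elements. By~\eqref{eq:binom}, $|\cU|\le(2e\kappa^2)^{k/\kappa}$.

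Extending paths one edge at a time, we compute for every $U\in\cU$ and every ordered pair of vertices whether a colorful path with color set $U$ joins them. This tells us the lengths of the colorful exchanges with color set $U$. Then, adding one long exchange at a time, we compute all pairs $(U,j)$ with $U\in\cU$ and $j\le h$ such that some colorful collection of disjoint long exchanges has color set $U$ and serves $j$ recipients. The pair $(\emptyset,0)$ is included. Both dynamic programs take time $|\cU|^{O(1)}n^{O(1)}$.

For each such pair $(U,j)$, let $\cF_U$ consist of the color sets of the colorful short exchanges that use no color of $U$. These sets have at most $s+1\le 2s\le k/\kappa$ elements, so we have already computed them. Let $\val(S)$ be the largest length of a colorful short exchange with color set $S$. Apply Lemma~\ref{lem:pack} with $2s$ in place of $s$, and accept if $\cF_U$ has a packing of size at most $k$ and value at least $t-j$.

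Exchanges with disjoint color sets are vertex-disjoint, so acceptance yields an admissible solution. Conversely, a minimal admissible solution is colorful under one of the colorings. Its long exchanges give a pair $(U,j)$, and its short exchanges give a packing as required. The number of calls to Lemma~\ref{lem:pack} is $2^{O(t\log\kappa/\kappa)}n^{O(1)}$, which proves the time bound.
\end{proof}

We now present our main result.

\begin{theorem}\label{thm:main}
Let $\Lambda=\max\{2,(\log t)/\ell\}$. Then \KE can be solved deterministically in time
\[2^{O\left(t\,(\log\Lambda)^{5/2}/\sqrt\Lambda\right)}\,n^{O(1)}.\]
In particular, it can be solved in time $2^{o(t)}n^{O(1)}$ whenever $\ell=o(\log t)$.
\end{theorem}

\begin{proof}
Let $\kappa=\lfloor 2^{-7}\sqrt\Lambda/(\log\Lambda)^{3/2}\rfloor$. If $\kappa<6$, then $\Lambda$ is bounded by an absolute constant. The claimed bound is then $2^{O(t)}n^{O(1)}$, which the algorithms of~\cite{DM21,TX26} achieve.

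If $\kappa\ge6$, then $\Lambda=(\log t)/\ell$. Since $\kappa\le\Lambda$, we have $2^{13}\kappa^2\log^3\kappa\le\Lambda$. So Lemma~\ref{lem:ke} applies with $s=\ell$ and $h=0$. No exchange is longer than $\ell$, so the lemma decides the instance. Finally, $\log\kappa/\kappa=O((\log\Lambda)^{5/2}/\sqrt\Lambda)$.
\end{proof}

The next theorem places no restriction on the caps.

\begin{theorem}\label{thm:eps}
For every $\varepsilon>0$ there are $\gamma>0$ and a deterministic algorithm with the following property. Given any instance of \KE, it decides in time $(1+\varepsilon)^tn^{O(1)}$ whether there is a solution in which the exchanges of length more than $\gamma\log t$ serve at most $\gamma t$ recipients. The degree of the polynomial does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Choose a power of two $\kappa\ge8$ so large that the factor $2^{O(t\log\kappa/\kappa)}$ in Lemma~\ref{lem:ke} is at most $(1+\varepsilon)^t$. Put $\gamma=(2^{13}\kappa^2\log^3\kappa)^{-1}$, $s=\lfloor\gamma\log t\rfloor$, and $h=\lfloor\gamma t\rfloor$. If $s=0$, then every exchange is longer than $\gamma\log t$, and the answer is no because $h<t$. Otherwise Lemma~\ref{lem:ke} applies.
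\end{proof}

For example, this algorithm solves \KE itself when $\ell_c\le\gamma\log t$ and $|\cB|\cdot\ell_p\le\gamma t$. In that case individual chains may have length linear in $t$.

\subsection{Packing Small Sets}\label{sec:pack}

In this subsection we prove Lemma~\ref{lem:pack}. We assume~\eqref{eq:cond} throughout and, by adding unused colors, that $K=2\kappa k$. Put
\[D=\kappa^{6s}.\]
Condition~\eqref{eq:cond} gives $s,\kappa\le\log k$ and $D\le k$. Hence any factor $2^{O(\log^2k)}$ is absorbed by $2^{O(k\log\kappa/\kappa)}$. In particular, this holds for $|\cF|\le(K+1)^s$.

We begin by making the family sparse. The argument follows~\cite{KKN26}.

\begin{lemma}\label{lem:container}
In time $2^{O(k\log\kappa/\kappa)}$ we can list subfamilies of $\cF$, each with at most $kD/s$ members, such that one of them contains an optimal packing.
\end{lemma}

\begin{proof}
Write $\cF=\{S_1,\dots,S_M\}$ and give $S_i$ the weight $2^M\val(S_i)+2^{i-1}$. Distinct packings have distinct total weights, and a packing of larger value is heavier. Call a packing \emph{canonical} if it is the heaviest packing with its union. Some optimal packing $\cP$ is canonical. Every subfamily of a canonical packing is canonical, since otherwise we could replace it by a heavier packing with the same union.

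Let $m=\lfloor k/(\kappa s)\rfloor\ge k/(2\kappa s)$, and let $\cI$ be the set of canonical packings with at most $m$ members. Each of them is determined by its union, which has at most $k/\kappa$ elements. By~\eqref{eq:binom},
\[|\cI|\le(2e\kappa^2)^{k/\kappa}<\kappa^{3k/\kappa}\le D^m .\]
We compute $\cI$ by dynamic programming over the subsets of $[K]$ with at most $k/\kappa$ elements.

For $\cT\subseteq\cF$, let $\nu(\cT)$ be the number of members of $\cI$ that contain $\cT$. For every $\cT\in\cI$ we output
\[\cC(\cT)=\{S\in\cF:\ \nu(\cT\cup\{S\})\ge\nu(\cT)/D\}.\]
We have $\sum_{S\in\cF}\nu(\cT\cup\{S\})\le m\,\nu(\cT)$ and $\nu(\cT)\ge1$. Thus $|\cC(\cT)|\le mD\le kD/s$. Note also that $\cT\subseteq\cC(\cT)$.

Start with $\cT=\emptyset$. While some $S\in\cP$ lies outside $\cC(\cT)$, add $S$ to $\cT$. As long as $|\cT|\le m$, we have $\cT\in\cI$ and $1\le\nu(\cT)\le|\cI|/D^{|\cT|}$. Since $|\cI|<D^m$, the process stops before $|\cT|$ reaches $m$. At that point $\cP\subseteq\cC(\cT)$.
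\end{proof}

We will place the sets and the colors on the nodes of a hypercube. The colors are placed by the method of conditional expectations.

\begin{lemma}\label{lem:balance}
Given $N_1,\dots,N_p\subseteq[K]$ and $r\ge1$, we can partition $[K]$ into $r$ parts, in time polynomial in $K$, $p$ and $r$, so that every part contains at most $2|N_i|/r+\log(pr)$ elements of $N_i$ for every $i$.
\end{lemma}

\begin{proof}
Assign the colors one at a time. Let $n_i$ be the number of elements of $N_i$ assigned so far, and let $n_{ij}$ be the number assigned to part $j$. Consider
\[\Phi=\sum_{i,j}2^{n_{ij}}(1+1/r)^{-n_i},\]
which is initially $pr$. Assigning the next color to a uniformly random part leaves $\Phi$ unchanged in expectation. So we can always choose a part for which $\Phi$ does not increase. At the end, $2^{n_{ij}}\le pr(1+1/r)^{|N_i|}\le pr\cdot2^{2|N_i|/r}$.
\end{proof}

Let $\Omega=\{0,1\}^d$, with Hamming distance $\dist$. In the next lemma, think of $X(b,a)$ as an item that is stored at node $b$ and wanted at node $a$. Modulo one small subspace, every node can recover the items it wants from items stored nearby.

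\begin{lemma}\label{lem:local}
Let $0<\rho\le d$, and let $X$ be a map from $\Omega\times\Omega$ to a vector space over $\mathbb Q$. There is a subspace $Z$ of dimension at most $2\cdot4^de^{-\rho^2/(2d)}$ such that, for all $a,b\in\Omega$,
\[X(b,a)\in Z+\operatorname{span}\{X(a',b'):\ a',b'\in\Omega,\ \dist(a,a')\le\rho\}.\]
If the values of $X$ are given as rational vectors, then a basis of $Z$ and these representations can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $W_i$ be the permutation matrix on $\Omega\times\Omega$ that swaps the $i$-th bit of the first argument with the $i$-th bit of the second. The matrix $T=W_1\cdots W_d$ swaps the two arguments.

Identify $\mathbb Q^{\Omega\times\Omega}$ with $(\mathbb Q^4)^{\otimes d}$. Then $W_i$ acts only on the $i$-th factor, where it has eigenvalue $1$ three times and eigenvalue $-1$ once. So $A=\sum_i(I-W_i)/2$ is diagonalizable, its eigenvalue $j$ has multiplicity $\binom dj3^{d-j}$, and $T$ acts on this eigenspace as $(-1)^j$.

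There are at most $\lfloor\rho\rfloor+1$ integers $j$ with $|j-d/4|\le\rho/2$. Let $\pi$ be a rational polynomial of degree at most $\rho$ with $\pi(j)=(-1)^j$ for all of them. The matrix $E=T-\pi(A)$ vanishes on the corresponding eigenspaces. By Hoeffding's inequality,
\[\operatorname{rank}E\le4^d\Pr\bigl[\,|\mathrm{Bin}(d,1/4)-d/4|>\rho/2\,\bigr]\le2\cdot4^de^{-\rho^2/(2d)}.\]

The matrix $\pi(A)$ is a linear combination of products of at most $\rho$ of the $W_i$. Hence its entry in row $(a,b)$ and column $(a',b')$ is zero unless $\dist(a,a')\le\rho$. Viewing $X$ as a column of vectors, we get
\[X(b,a)=(TX)(a,b)=(\pi(A)X)(a,b)+(EX)(a,b).\]
Let $Z$ be the span of the entries of $EX$. Its dimension is at most $\operatorname{rank}E$. The construction needs only interpolation and linear algebra on matrices of order $4^d$.
\end{proof}

We now solve the sparse instances.

\begin{lemma}\label{lem:sparse}
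Let $\cC\subseteq\cF$ have at most $kD/s$ members. The largest value of a packing in $\cC$ of size at most $k$ can be computed in time $2^{O(k\log\kappa/\kappa)}$.
\end{lemma}

\begin{proof}
Set
\[f=\lceil3\log\kappa\rceil,\qquad g=\left\lfloor\frac{\log k}{4f}\right\rfloor,\qquad d=fg,\qquad r=2^d,\qquad\rho=\frac g\kappa .\]
Then $f\le4\log\kappa$, $g\ge(\log k)/(8f)$, and $r\le k^{1/4}$. Split the $d$ coordinates of $\Omega=\{0,1\}^d$ into $g$ \emph{groups} of $f$ coordinates each.

\medskip\noindent\textbf{Step 1: placing sets and colors.}
Distribute the members $S$ of $\cC$ as evenly as possible over the $r$ nodes of $\Omega$, and write $\node(S)$ for the node of $S$. Let $N_a$ be the union of the sets at node $a$. Then
\[|N_a|\le s(|\cC|/r+1)\le2kD/r.\]
Apply Lemma~\ref{lem:balance} to the $r$ sets $N_a$ together with $[K]$ itself. Since $\log(r(r+1))\le\sqrt k\le k/r^2$, we obtain a map $\home\colon[K]\to\Omega$ such that, for all $a,b\in\Omega$,
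\begin{equation}\label{eq:loads}
|N_a\cap\home^{-1}(b)|\le5kD/r^2\qquad\text{and}\qquad|\home^{-1}(b)|\le5\kappa k/r .
\end{equation}

\medskip\noindent\textbf{Step 2: rewriting the variables.}
Introduce a variable $y_c$ for every color $c$. For every positive integer $j\le5kD/r^2$, define an array $X_j$ of linear forms as follows. If $c$ is the $j$-th color of $N_a\cap\home^{-1}(b)$, then $X_j(b,a)=y_c$. If there is no such color, then $X_j(b,a)=0$. So every entry $X_j(a',b')$ is either zero or the variable of a color with home $a'$.

Apply Lemma~\ref{lem:local} to each $X_j$, and let $Z$ be the sum of the resulting subspaces. By~\eqref{eq:cond},
\[\frac{\rho^2}{2d}=\frac g{2f\kappa^2}\ge\frac{\log k}{256\,\kappa^2\log^2\kappa}\ge16s\log\kappa .\]
Therefore
\[\dim Z\le10kD\,e^{-\rho^2/(2d)}\le10k\,\kappa^{-10s}\le k/\kappa .\]
Fix a basis $\zeta_j(y)=\sum_c\zeta_{jc}y_c$ of $Z$, indexed by $j\in[\dim Z]$. For every node $a$ and every $c\in N_a$ we have computed an identity with rational coefficients,
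\begin{equation}\label{eq:rewrite}
y_c=\sum_{c':\ \dist(a,\home(c'))\le\rho}\sigma_{a,c,c'}\,y_{c'}+\sum_j\theta_{a,c,j}\,\zeta_j(y).
\end{equation}

\medskip\noindent\textbf{Step 3: a generating polynomial.}
For a polynomial $G$ in the variables $y$, let $L(G)$ be the sum of the coefficients of its multilinear monomials. Equivalently,
\begin{equation}\label{eq:L}
L(G)=\Bigl(\prod_{c\in[K]}(1+\partial_{y_c})\,G\Bigr)\Big|_{y=0}.
\end{equation}
We take coefficients in the ring $R=\mathbb Q[\tau,x,u_1,\dots,u_g]/(\tau^{k+1})$.

For nodes $a$ and $b$, let $u(a,b)$ be the product of those $u_i$ for which $a$ and $b$ differ somewhere in group $i$. Its degree is at most $\dist(a,b)$. Let $\lambda_{a,c}$ be the right-hand side of~\eqref{eq:rewrite} after each term $\sigma_{a,c,c'}y_{c'}$ has been multiplied by $u(a,\home(c'))$. Define
\[P=L\Bigl(\prod_{S\in\cC}\Bigl(1+\tau^{|S|}x^{\val(S)}\prod_{c\in S}\lambda_{\node(S),c}\Bigr)\Bigr)\in R .\]

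Setting every $u_i$ to $1$ turns $\lambda_{a,c}$ into $y_c$. It therefore turns $P$ into
\[\sum_{\cP}\tau^{\operatorname{size}(\cP)}x^{\val(\cP)},\]
where $\cP$ ranges over the packings in $\cC$ of size at most $k$. The degree of this polynomial in $x$ is the answer. So it suffices to compute $P$.

Every term of $P$ arises from a product of at most $k$ forms $\lambda_{a,c}$, since $\tau^{k+1}=0$. Its total degree in $u_1,\dots,u_g$ is thus at most $\rho k$. Hence in every monomial of $P$, some $u_i$ has exponent at most
\[\mu=\lfloor\rho k/g\rfloor=\lfloor k/\kappa\rfloor .\]
Consequently, the $g$ residues $P\bmod u_i^{\mu+1}$, for $i\in[g]$, together reveal every coefficient of $P$.

\medskip\noindent\textbf{Step 4: computing one residue.}
Fix $i$ and take coefficients in $R/(u_i^{\mu+1})$. Partition $\Omega$ into $2^f$ \emph{blocks} according to the bits in group $i$. For a block $Q$, let $K_Q$ be the set of colors whose home lies in $Q$. By~\eqref{eq:loads},
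\[|K_Q|\le5\kappa k/2^f\le k/\kappa .\]

Introduce new variables $v_c$ for $c\in[K]$ and $z_j$ for $j\in[\dim Z]$. For $a\in Q$, obtain $\lambda'_{a,c}$ from $\lambda_{a,c}$ by two replacements. In the first sum, replace $y_{c'}$ by $v_{c'}$ whenever $c'\notin K_Q$. In the second sum, replace $\zeta_j(y)$ by $z_j$. Put
\[F_Q=\prod_{S\in\cC:\ \node(S)\in Q}\Bigl(1+\tau^{|S|}x^{\val(S)}\prod_{c\in S}\lambda'_{\node(S),c}\Bigr),\qquad F=\prod_QF_Q .\]
The only $y$-variables in $F_Q$ are those indexed by $K_Q$. In every term of these products, the total degree in $(y,v,z)$ equals the exponent of $\tau$, so it is at most $k$. Every $v$-variable in $\lambda'_{a,c}$ carries the factor $u_i$, so the degree in $v$ is at most $\mu$.

The residue we want is $L(F(y,y,\zeta(y)))$. By~\eqref{eq:L} and the chain rule, it equals
\begin{equation}\label{eq:chain}
\Bigl(\prod_{c\in[K]}\Bigl(1+\partial_{y_c}+\partial_{v_c}+\sum_j\zeta_{jc}\,\partial_{z_j}\Bigr)F\Bigr)\Big|_{y=v=z=0}.
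\end{equation}
We represent the derivatives by further variables $\bar y,\bar v,\bar z$, and set
\[\Gamma_Q=\prod_{c\in K_Q}\Bigl(1+\bar y_c+\bar v_c+\sum_j\zeta_{jc}\,\bar z_j\Bigr),\qquad\Gamma=\prod_Q\Gamma_Q .\]
For a set $U$ of colors, write $y^U=\prod_{c\in U}y_c$. Square brackets denote extraction of a coefficient, and $\alpha!=\prod_j\alpha_j!$ for a multi-index $\alpha$. Since $\Gamma$ is multilinear in $\bar y$, expression~\eqref{eq:chain} equals
\[\sum_{U\subseteq[K]}\ \sum_{\alpha,\beta}\alpha!\,\beta!\ \bigl([y^Uv^\alpha z^\beta]F\bigr)\bigl([\bar y^U\bar v^\alpha\bar z^\beta]\Gamma\bigr).\]

Different blocks use disjoint sets of $y$-variables and of $\bar y$-variables, so the sum over $U$ factors over the blocks. Precisely, define the polynomials
\[J_Q(v,z,\bar v,\bar z)=\sum_{U\subseteq K_Q}\bigl([y^U]F_Q\bigr)\bigl([\bar y^U]\Gamma_Q\bigr).\]
Then
\begin{equation}\label{eq:final}
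P\bmod u_i^{\mu+1}=\sum_{\alpha,\beta}\alpha!\,\beta!\ [v^\alpha z^\beta\bar v^\alpha\bar z^\beta]\prod_QJ_Q .
\end{equation}
Only multi-indices with $|\alpha|\le\mu$ and $|\beta|\le k$ contribute. The algorithm expands each $F_Q$ and $\Gamma_Q$, forms $J_Q$, multiplies the $J_Q$, and evaluates~\eqref{eq:final}. Throughout, it discards monomials of degree more than $\mu$ in $\bar v$ or more than $k$ in $\bar z$. It never expands $F$ or $\Gamma$.

\medskip\noindent\textbf{Running time.}
Apart from the variables of $R$, every polynomial that the algorithm stores uses at most six families of variables.
\begin{itemize}
\item Four families are the $y$-variables and $\bar y$-variables of one block, $z$, and $\bar z$. Each has at most $\mu$ variables and degree at most $k$. Each therefore has at most $\binom{k+\mu}{\mu}\le(2e\kappa)^{k/\kappa}$ monomials.
\item The families $v$ and $\bar v$ have $K$ variables and degree at most $\mu$. Each has at most $\binom{K+\mu}{\mu}\le(3e\kappa^2)^{k/\kappa}$ monomials.
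\end{itemize}
The degree in $\tau$ and in each $u_j$ is at most $k$, and the degree in $x$ is at most $sk$. As $g\le\log k$, these variables contribute a factor $2^{O(\log^2k)}$. So every stored polynomial has $2^{O(k\log\kappa/\kappa)}$ terms. The products above have $k^{O(1)}$ factors, and we multiply them by the schoolbook method.

The $k^{O(1)}$ rationals $\sigma_{a,c,c'}$, $\theta_{a,c,j}$ and $\zeta_{jc}$ have $k^{O(1)}$ bits each, and so does their common denominator. Every coefficient that we compute is a sum of at most $2^{k^{O(1)}}$ terms. Each term is a product of $k^{O(1)}$ of these rationals and of integers at most $k$. Hence all numbers have $k^{O(1)}$ bits, and the time bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Apply Lemma~\ref{lem:sparse} to every family listed by Lemma~\ref{lem:container}, and return the largest answer.
\end{proof}

Lemma~\ref{lem:pack} also improves the range of set sizes in~\cite[Theorem 1.1]{KKN26}. Unlike the algorithm there, ours does not run in polynomial space.

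\begin{corollary}\label{cor:cover}
\textsc{Set Cover} with $N$ elements and $M$ sets, each of size at most $s$, can be solved deterministically in time $2^{O(N(\log\Lambda)^{5/2}/\sqrt\Lambda)}(N+M)^{O(1)}$, where $\Lambda=\max\{2,(\log N)/s\}$. The exponent is $o(N)$ whenever $s=o(\log N)$.
\end{corollary}

\begin{proof}
We may assume that every element lies in some set. Choose $\kappa$ as in the proof of Theorem~\ref{thm:main}. If $\kappa<6$, use the standard $O^*(2^N)$ dynamic program.

Otherwise, let $\cF$ consist of all nonempty subsets of the input sets, and put $\val(S)=|S|-1$. Every packing extends by singletons to a partition of the same value, and a partition into $j$ parts has value $N-j$. So the largest value of a packing is $N$ minus the size of a smallest cover. Apply Lemma~\ref{lem:pack} with $k=K=N$.
\end{proof}

\subsection{Hardness Result}

The restriction on $\ell$ in the subexponential part of Theorem~\ref{thm:main} is unlikely to be removable altogether. This follows directly from known work.

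\begin{observation}\label{obs:hard}
Let $\varphi\colon\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing, and unbounded. If \KE with one altruist and $\ell_c=0$ has a deterministic $2^{t/\varphi(t)}n^{O(1)}$-time algorithm, then $\mathsf{FPT}=\mathsf{W}[1]$.
\end{observation}

\begin{proof}
By~\cite[Theorem 1.3]{ELSX26}, a deterministic $2^{k/\varphi(k)}n^{O(1)}$-time algorithm for finding a directed path on $k$ vertices implies $\mathsf{FPT}=\mathsf{W}[1]$. Given a directed graph, add one altruist with an edge to every original vertex, and set $\ell_c=0$ and $\ell_p=t=k$. This instance has a solution exactly when the original graph has a path on $k$ vertices.
\end{proof}

\section{Conclusion and Open Questions}

We have shown that the exponent $O(t)$ in the theorem of Dey and Maiti drops to $o(t)$ whenever the caps are $o(\log t)$. For arbitrary caps, every base $1+\varepsilon$ is attainable for solutions in which long exchanges serve a small enough fraction of the recipients.

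Our algorithm gives no gain in the worst case once $\ell$ is of order $\log t$, whereas Observation~\ref{obs:hard} uses a chain of length $t$. Where between these two scales does subexponential solvability end? Our proof stops at $\log t$ because the density $D$ then becomes a fixed power of $t$, and the bound on $\dim Z$ is lost. It would also be interesting to achieve the running time of Theorem~\ref{thm:main} in polynomial space. Finally, the best possible base for unrestricted caps remains to be determined.

\begin{thebibliography}{HLSS24}

\bibitem[ABS07]{ABS07}
D.~J. Abraham, A.~Blum, and T.~Sandholm.
Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges.
In \emph{Proc. ACM EC}, pages 295--304, 2007.

\bibitem[ALP+26]{ALP26}
J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams.
Finding hypercliques faster than brute force.
arXiv:2611.05082, 2026.

\bibitem[Ant26]{Ant26}
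Anthropic.
Manuscript announcing a subexponential algorithm for 3-SAT, 2026.
Cited as reported in~\cite{KKN26,ELSX26}.

\bibitem[AW17]{AW17}
J.~Alman and R.~Williams.
Probabilistic rank and matrix rigidity.
In \emph{Proc. STOC}, 2017.

\bibitem[AYZ95]{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{J. ACM}, 42(4):844--856, 1995.

\bibitem[BBDS25]{BBDS25}
A.~Banik, S.~Bhore, P.~Dey, and A.~Sahu.
Kidney exchange: faster parameterized algorithms and tighter lower bounds.
arXiv:2512.24037.

\bibitem[DM21]{DM21}
P.~Dey and A.~Maiti.
Parameterized algorithms for kidney exchange.
arXiv:2112.10250, 2021. Short version in \emph{Proc. IJCAI}, pages 405--411, 2022.

\bibitem[ELSX26]{ELSX26}
Ajaykrishnan E~S, D.~Lokshtanov, S.~Saurabh, and J.~Xue.
After ETH: subexponential parameterized algorithms for undirected paths and cycles.
arXiv:2612.13406, 2026.

\bibitem[HLSS24]{HLSS24}
\'U.~H\'ebert-Johnson, D.~Lokshtanov, C.~Sonar, and V.~Surianarayanan.
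Parameterized complexity of kidney exchange revisited.
In \emph{Proc. IJCAI}, pages 76--84, 2024.

\bibitem[KK26]{KK26}
T.~Koana and S.~Kumabe.
On problems exactly as hard as FPT = W[1].
arXiv:2612.10657, 2026.

\bibitem[KKN26]{KKN26}
T.~Koana, S.~Kumabe, and J.~Nederlof.
Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers.
arXiv:2612.05927, 2026.

\bibitem[Ope26]{Ope26}
OpenAI.
The Exponential Time Hypothesis is false.
Preprint, \url{https://github.com/openai/math}, October 2026.

\bibitem[Rap86]{Rap86}
F.~T. Rapaport.
The case for a living emotionally related international kidney donor exchange registry.
\emph{Transplantation Proceedings}, 18, 1986.

\bibitem[RS\"U04]{RSU04}
A.~E. Roth, T.~S\"onmez, and M.~U. \"Unver.
Kidney exchange.
\emph{Quarterly Journal of Economics}, 119(2):457--488, 2004.

\bibitem[TX26]{TX26}
K.~Tian and M.~Xiao.
A faster deterministic algorithm for kidney exchange via representative set.
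arXiv:2603.18471, 2026.

\bibitem[XW18]{XW18}
M.~Xiao and X.~Wang.
Exact algorithms and complexity of kidney exchange.
In \emph{Proc. IJCAI}, pages 555--561, 2018.

\end{thebibliography}

\end{document}
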